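# Transfer Denoising of Low-Rank Plus Sparse Matrices in Polynomial Time: Oracle Bounds and Minimax Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Chai, Liu and Yan (2026) bound the error of a nonconvex estimator that transfers subspaces and sparse structure from a source matrix to a larger target matrix. We prove a stronger theorem for an explicit iteration that converges linearly from zero under arbitrary noise. The theorem requires neither accuracy nor incoherence of the estimated source subspaces. For a $p\times p$ target of rank $r$ and incoherence $\mu$, the number of sparse edits allowed grows from order $p/(\mu^2r^3)$ to order $p^2/(\mu^2r)$, provided they are spread over rows and columns. On new coordinates, $r$ can be replaced by the rank increment. Given a bound on the noise level, the cost of each badly estimated source direction is capped by the noise on the old coordinates. A matching lower bound determines the minimax rate of a two-task Gaussian model. We also give an application to Markov chains.

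**Keywords:** Transfer learning; low-rank-plus-sparse estimation; leverage scores; oracle inequalities; minimax rates.

## 1 Introduction

When a feature or state space is enlarged, there are usually many observations of the old system and few of the new one. Subspaces learned on the old coordinates can then serve as anchors for estimating the enlarged matrix. A useful method should be computable, should profit from good anchors, and should survive bad ones.

Chen, Chai, Liu and Yan (2026), henceforth CCLY, formalize this problem. One observes a $p_2\times q_2$ matrix $Y=L+S+W$. The matrix $L$ inherits $r_1$ directions from the source and adds $\delta_r$ new ones, so its rank is $r_2=r_1+\delta_r$. The matrix $S$ differs from its source counterpart in $\delta_s$ entries. Their Theorem 4.1 bounds the squared error of a constrained least-squares fit by a constant times $\mathcal E_{\rm tgt}+\mathcal E_{\rm src}+\varepsilon_{\rm opt}$, where

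$$
\begin{aligned}
\mathcal E_{\rm tgt}&=r_1\|\widetilde U^\top W\widetilde V\|_2^2+\delta_r\|W\|_2^2+\delta_s\|W\|_{\max}^2,\\
\mathcal E_{\rm src}&=(\alpha_U^2+\alpha_V^2)\|L\|_2^2+\|\widehat S^{(1)}-S^{(1)}\|_F^2 .
\end{aligned}\tag{1.1}
$$

Here $\widetilde U,\widetilde V$ are the estimated source frames, $\alpha_U,\alpha_V$ are their Frobenius errors up to rotation, and $\varepsilon_{\rm opt}$ is the optimality gap.

That theorem has four limitations. No algorithm is shown to make $\varepsilon_{\rm opt}$ small. The estimated frames must be both accurate and incoherent. The edits must satisfy $\delta_s\le c\min\{p_2,q_2\}/(\mu^2r_2^3)$. Finally, $\mathcal E_{\rm src}$ grows with the target signal, so the bound can be far worse than that of ignoring the source. This paper addresses all four with a new estimator.

**Novelty and technical challenges.** An alternating scheme contracts if the error of its low-rank iterate cannot concentrate on a sparse set. Spectral updates do not ensure this, especially when the noise or the anchors are coherent. We add a step that projects each row of the iterate onto an ellipsoid built from the iterate itself. After this step the error is spread out, however far the iterate was from the truth. The argument uses no singular-value gap. It reduces the whole problem to denoising $L+W$ with no sparse part present.

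**Contributions.**

- We prove a deterministic oracle bound for a polynomial-time algorithm (Theorem 4.1). It contains (1.1), under weaker assumptions and with no knowledge of the noise level.
- With noise-dependent thresholds, we cap the cost of every inherited direction (Corollary 4.3).
- We determine the minimax rate in the Gaussian model, including source error and subspace drift (Theorem 4.5).

### 1.1 Related Work and Distinction

**Matrix transfer.** The model, and the idea of splitting the error along the estimated anchors, are due to CCLY. Zhan and Vaswani (2015) use partial subspace knowledge in robust PCA. Ma, Gao, Ma and Duan (2026) obtain minimax results for transferring a left singular subspace, with a similar trade-off between source and target. Their tasks have the same rank and number of rows, independent noise entries, and no sparse component.

**Structured matrix estimation.** Chai and Fan (2024) prove the single-task bound $r\|W\|_2^2+s\|W\|_{\max}^2$ for a global nonconvex minimizer, assuming $s\lesssim p/(\mu^2r^3)$. With empty anchors, our algorithm attains that bound in polynomial time.

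Tolerating a fraction of order $1/(\mu^2r)$ of corruptions in each row and column is known (Hsu, Kakade and Zhang, 2011; Netrapalli et al., 2014), but the noisy guarantees in those papers do not give (1.1). For example, Netrapalli et al. require $\|W\|_{\max}\lesssim\sigma_r(L)/p$, and their squared error bound contains $\mu^4rp^2\|W\|_{\max}^2$. The bound of Agarwal, Negahban and Wainwright (2012) has a spikiness term that remains at zero noise. Chen, Fan, Ma and Yan (2021) assume random noise and randomly placed outliers.

**Borrowed techniques.** Alternating projections for robust PCA were analyzed by Netrapalli et al. (2014). Yi et al. (2016) restrict sparse iterates row by row and column by column, and trim the rows of low-rank factors. Our clipping step is related to the reweighting of high-leverage rows (Cohen et al., 2015) and to self-representation in subspace clustering (Elhamifar and Vidal, 2013). The oracle bound for singular value thresholding is standard (Koltchinskii, Lounici and Tsybakov, 2011).

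## 2 Problem Setup and Transfer Model

### 2.1 Ambient Growth

For $m=1,2$ we observe $Y^{(m)}=L^{(m)}+S^{(m)}+W^{(m)}\in\mathbb R^{p_m\times q_m}$, where $p_1\le p_2$ and $q_1\le q_2$. We omit the superscript for the target, $m=2$. The first $p_1$ rows and $q_1$ columns are called *old*, and $\Pi,\Pi'$ are the coordinate projectors onto them. The map $B$ pads a source object with zeros.

### 2.2 Representation Growth

Let $U^{(1)},V^{(1)}$ be singular frames of the rank-$r_1$ matrix $L^{(1)}$, and put $U_0=B(U^{(1)})$ and $V_0=B(V^{(1)})$. The transfer model is

$$
L=[U_a\ \ U_\Delta]\,A\,[V_a\ \ V_\Delta]^\top,\qquad S=B(S^{(1)})+\Delta_S,\qquad \|\Delta_S\|_0\le\delta_s. \tag{2.1}
$$

Both bracketed frames are orthonormal, with $r_1$ inherited columns and $\delta_r$ new ones. Inheritance is *exact* if $U_a=U_0$ and $V_a=V_0$.

The source analysis supplies a sparse anchor $S_0=B(\widehat S^{(1)})$ and orthonormal $r_1$-column frames $\widetilde U,\widetilde V$ supported on old coordinates. Let $P=\widetilde U\widetilde U^\top$ and $Q=\widetilde V\widetilde V^\top$. Writing $\sigma_j$ for the $j$th largest singular value, define for $j\le r_1$

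$$
\vartheta_j^2=\sigma_j^2((I-P)U_a)+\sigma_j^2((I-Q)V_a),\qquad
\varphi_j^2=\sigma_j^2((I-\Pi)U_a)+\sigma_j^2((I-\Pi')V_a).
$$

The $\vartheta_j$ measure anchor error, and the $\varphi_j\le\vartheta_j$ measure drift onto new coordinates. Under exact inheritance, $\varphi_j=0$ and $\sum_j\vartheta_j^2\le\alpha_U^2+\alpha_V^2$.

### 2.3 Admissible Edits

Fix positive *leverage budgets* $u_1,\dots,u_{p_2}$ and $v_1,\dots,v_{q_2}$, a load $\rho>0$, and an integer $s\ge0$. Let

$$
\mathcal Z=\Big\{z\in[0,1]^{p_2\times q_2}:\ \max_i\sum_jz_{ij}v_j\le\rho,\quad \max_j\sum_iz_{ij}u_i\le\rho,\quad \sum_{i,j}z_{ij}\le s\Big\}.
$$

A set $\Omega$ of entries is *admissible* if its indicator belongs to $\mathcal Z$. We write $M_\Omega$ for $M$ with the entries outside $\Omega$ set to zero. Define

$$
\|M\|_{\mathcal Z}^2=\max_{z\in\mathcal Z}\sum_{i,j}z_{ij}M_{ij}^2 .
$$

This seminorm is monotone in each $|M_{ij}|$. Its square is at most the sum of the $s$ largest squared entries of $M$, and hence at most $\min\{\|M\|_F^2,s\|M\|_{\max}^2\}$.

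## 3 Estimation Method: Anchored Transfer with Leverage Clipping

### 3.1 Low-Rank and Sparse Projections

**Leverage clipping.** For $X\in\mathbb R^{p_2\times q_2}$, row $i$ of $\mathrm{Clip}(X)$ is the Euclidean projection of row $i$ of $X$ onto the ellipsoid

$$
\{X^\top g:\ g\in\mathbb R^{p_2},\ \|g\|_2^2\le u_i\}. \tag{3.1}
$$

**Edit selection.** Given $R$, choose $z\in\mathcal Z$ maximizing $\sum_{i,j}z_{ij}R_{ij}^2$, and let $\mathrm{Edit}(R)=z\circ R$ be the entrywise product. We also use $\mathrm{soft}_\tau(x)=\operatorname{sign}(x)(|x|-\tau)_+$, applied entrywise.

**Anchored spectral update.** Every $M$ is the sum of five blocks lying in mutually orthogonal subspaces:

$$
M_{[0]}=PMQ,\quad M_{[1]}=(\Pi-P)M\Pi',\quad M_{[2]}=PM(\Pi'-Q),
$$
$$
M_{[3]}=(I-\Pi)M,\quad M_{[4]}=\Pi M(I-\Pi').
$$

The update $\mathcal D(M)$ processes each block and adds the results. We consider two rules.

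- The *rank rule* keeps block 0 and replaces each other block by a best rank-$k$ approximation.
- The *threshold rule* replaces each singular value $\sigma$ of block $b$ by $(\sigma-\lambda_b)_+$. We take $\lambda_0=\lambda_{\rm anc}$, $\lambda_1=\lambda_2=\lambda_{\rm old}$ and $\lambda_3=\lambda_4=\lambda$, where $0\le\lambda_{\rm anc}\le\lambda_{\rm old}\le\lambda$.

### 3.2 The Algorithm

**Algorithm 1.** Set $L_0=0$. For $t=0,\dots,T-1$, compute

$$
\begin{aligned}
X_t&=\mathrm{Clip}(L_t),\\
S_{t+1}&=S_0+\mathrm{Edit}\big(\mathrm{soft}_\tau(Y-S_0-X_t)\big),\\
L_{t+1}&=\mathcal D(Y-S_{t+1}).
\end{aligned}
$$

Return $(\widehat L,\widehat S)=(L_T,S_T)$.

### 3.3 Computational Complexity

Let $X=\sum_k d_kx_ky_k^\top$ be a compact SVD. By Lagrange multipliers, row $i$ of $\mathrm{Clip}(X)$ is $\sum_kd_kg_{ik}y_k$, where

$$g_{ik}=\frac{d_k^2\,(x_k)_i}{d_k^2+t_i}$$

and $t_i\ge0$ is the smallest number for which $\sum_kg_{ik}^2\le u_i$.

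One iteration therefore needs at most six SVDs, $p_2$ scalar bisections, and one linear program in $p_2q_2$ variables. A numerical error of Frobenius size $\xi$ in $\mathrm{Clip}$ or $\mathcal D$ adds only $O(\xi)$ to the recursion (A.2) below. If an output of rank $r_2$ is wanted, truncating $\widehat L$ at most doubles its error.

## 4 Theoretical Guarantees

**Notation and regularity.** The symbol $\lesssim$ hides universal constants, and $x\wedge y=\min\{x,y\}$. Let $P_\star,Q_\star$ project onto the column and row spaces of $L$. Put $\Delta=S-S_0$ and

$$\mathrm{Err}=\|\widehat L-L\|_F^2+\|\widehat S-S\|_F^2 .$$

**Assumption 1 (Target leverage).** For all $i$ and $j$, $\|P_\star e_i\|_2^2\le u_i$ and $\|Q_\star e_j\|_2^2\le v_j$.

**Main deterministic bound.** For the threshold rule, define

$$
\mathcal E_{\rm lr}=\sum_{b=0}^4\sum_j\big(\sigma_j(L_{[b]})\wedge\lambda_b\big)^2+\sum_{b=0}^4\sum_j\big(\sigma_j(W_{[b]})-\lambda_b\big)_+^2. \tag{4.1}
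$$

For the rank rule, define

$$
\mathcal E_{\rm lr}=\|\widetilde U^\top W\widetilde V\|_F^2+\sum_{b=1}^4\Big(k\|W_{[b]}\|_2^2+\sum_{j>k}\sigma_j^2(L_{[b]})\Big). \tag{4.2}
$$

For a set $\Omega$, define

$$
\mathcal E_{\rm sp}(\Omega)=\|\Delta_{\Omega^c}\|_F^2+
\begin{cases}
\|W\|_{\mathcal Z}^2,&\text{if }\tau=0,\\
\sum_{(i,j)\in\Omega}(\Delta_{ij}^2\wedge\tau^2),&\text{if }\tau\ge\|W\|_{\max}.
\end{cases}
$$

**Theorem 4.1 (Deterministic oracle bound).** Suppose Assumption 1 holds, $\rho\le1/200$, and either $\tau=0$ or $\tau\ge\|W\|_{\max}$. For arbitrary noise, arbitrary anchors and every $T\ge1$, Algorithm 1 with either rule satisfies

$$
\mathrm{Err}\ \lesssim\ \mathcal E_{\rm lr}+\min_{\Omega\ \rm admissible}\mathcal E_{\rm sp}(\Omega)+0.7^{\,T}\|L\|_F^2 .
$$

The theorem does not assume the transfer model (2.1), a signal strength, or a condition number. It follows from a reduction that applies to any stable denoiser.

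**Theorem 4.2 (Reduction to denoising without edits).** Suppose Assumption 1 holds. Let $\mathcal D$ be any map for which, with some $\mathcal R\ge0$ and $K\ge1$,

$$
\|\mathcal D(L+W+E)-L\|_F\le\mathcal R+K\|E\|_F\quad\text{for all }E. \tag{4.3}
$$

Suppose $\kappa=(1+\sqrt2)^2K\sqrt\rho<1$. For any $\tau\ge0$ and admissible $\Omega$, put

$$\zeta=\|\mathrm{soft}_\tau(\Delta+W)-\Delta\|_{\mathcal Z}+\|\Delta_{\Omega^c}\|_F.$$

Then for every $T\ge1$,

$$
\max\{\|L_T-L\|_F,\ \|S_T-S\|_F\}\le\frac{\mathcal R+4K\zeta}{1-\kappa}+\kappa^T\|L\|_F .
$$

If $\mathcal D$ is nonexpansive, one may take $K=1$ and let $\mathcal R$ be the error that $\mathcal D$ would make if $S$ were known. Its coefficient is then $1+O(\sqrt\rho)$. Both theorems are proved in Appendix A.

**Corollary 4.3 (Source-error specialization).** In the setting of Theorem 4.1, suppose (2.1) holds, $\|L\|_2\le a$, and $\operatorname{supp}\Delta_S$ is admissible. Write $\mathcal E_0=\|\widehat S^{(1)}-S^{(1)}\|_F^2+0.7^T\|L\|_F^2$.

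(a) The rank rule with $k=\delta_r$, $s=\delta_s$ and $\tau=0$ gives

$$
\mathrm{Err}\lesssim\mathcal E_{\rm tgt}+a^2\sum_{j\le r_1}\vartheta_j^2+\mathcal E_0 .
$$

(b) Suppose $\lambda_{\rm anc}\ge\|\widetilde U^\top W\widetilde V\|_2$, $\lambda_{\rm old}\ge\|\Pi W\Pi'\|_2$, $\lambda\ge\|W\|_2$ and $\tau\ge\|W\|_{\max}$. The threshold rule gives

$$
\mathrm{Err}\lesssim r_1\lambda_{\rm anc}^2+\delta_r\lambda^2+\delta_s\tau^2+\sum_{j\le r_1}(a\vartheta_j\wedge\lambda_{\rm old})^2+\sum_{j\le r_1}(a\varphi_j\wedge\lambda)^2+\mathcal E_0 .
$$

(c) Under the conditions of (b), if $\operatorname{supp}(S-S_0)$ is admissible, then also

$$\mathrm{Err}\lesssim r_2\lambda^2+\|S-S_0\|_0\,\tau^2+0.7^T\|L\|_F^2.$$

The proof is in Appendix B.

**Quantitative comparison.** CCLY assume $\mu_0$-incoherence of the target, which gives Assumption 1 with $u_i=\mu_0^2r_2/p_2$ and $v_j=\mu_0^2r_2/q_2$. They set $\mu=2\mu_0$ and assume $\delta_s\le c\min\{p_2,q_2\}/(\mu^2r_2^3)$ for a sufficiently small $c$. Every set of $\delta_s$ entries then has load at most $c/(4r_2^2)\le1/200$.

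Thus, under exact inheritance, part (a) gives $\mathcal E_{\rm tgt}+\mathcal E_{\rm src}$ with a geometrically small optimization term. It also gives the bound of their approximate-anchoring theorem, where drifts $\epsilon_U,\epsilon_V$ imply $\sum_j\vartheta_j^2\le(\alpha_U+\epsilon_U)^2+(\alpha_V+\epsilon_V)^2$. There are two further gains.

*More edits.* With these budgets and $\rho=1/200$, a fraction $1/(200\mu_0^2r_2)$ of every row and column may be edited. Nonuniform budgets allow more. In the square case, if the inherited and new frames are separately $\mu_0$-incoherent in dimensions $p_1$ and $p_2$, we may take

$$
u_i=v_i=\mu_0^2\Big(\frac{r_1}{p_1}\mathbf 1\{i\le p_1\}+\frac{\delta_r}{p_2}\Big).
$$

Each row and column may then contain $p_2/(400\mu_0^2\delta_r)$ edits, of which up to $p_1/(400\mu_0^2r_1)$ lie on old coordinates. For large $p_2$ this permits order $p_2^2/(\mu_0^2\delta_r)$ edits. The assumptions of CCLY force $\delta_s\lesssim p_1/(r_1r_2^2)$ however large $p_2$ is, because some row of $U_0$ has squared norm at least $r_1/p_1$.

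The bound on $\rho$ is necessary up to a constant. As in an example of Netrapalli et al. (2014), an all-ones block of side $n$ has leverage $1/n$. At $\rho=1$ it can be assigned to either component.

*Smaller source cost.* Any fit that is feasible for CCLY has $\operatorname{rank}((I-P)\widehat L)\le\delta_r$. Its error is therefore at least $\sum_{j>\delta_r}\sigma_j^2((I-P)L)$, which grows with the signal. In part (b), under exact inheritance, each direction costs at most $\lambda_{\rm old}^2$. For Gaussian noise this scales with $p_1+q_1$ rather than $p_2+q_2$. If $\|S_0\|_0\lesssim\|S\|_0$ and the thresholds are comparable to the noise norms, part (c) matches the target-only bound for any subspace anchors.

**Remark 4.4 (The cap needs a noise level).** Take normalized indicator frames $F_1,F_2,F_3$ with disjoint supports and $r_1,\delta_r,r_1$ columns, with $F_1,F_3$ on old coordinates. Let $\widetilde U=\widetilde V=F_1$, $S=S_0=0$, and

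$$Y=F_1F_1^\top+F_2F_2^\top+tF_3F_1^\top,\qquad 0<t\le1.$$

The last term may be signal, with $W=0$ and an inexact anchor. An estimator that is not told the noise level and has error $O(r_2\|W\|_2^2)$ must therefore return $\widehat L=Y$. But the last term may instead be noise. That estimator then has error $r_1t^2$, whereas $\mathcal E_{\rm tgt}+\mathcal E_{\rm src}=\delta_rt^2$.

**Minimax rate.** Let $q_m=p_m$, and let all noise entries be independent, with law $N(0,\nu_m)$ in task $m$. Take $\rho=1/200$, and let $u_i=v_i$ equal $\mu^2r_2/p_1$ for $i\le p_1$ and $\mu^2r_2/p_2$ otherwise. Let $\mathcal C$ be the class of source–target pairs satisfying (2.1) and the following conditions:

- $\sigma_{r_1}(L^{(1)})\ge\gamma$ and $\|L\|_2\le a$.
- $\|(I-U_0U_0^\top)U_a\|_F^2+\|(I-V_0V_0^\top)V_a\|_F^2\le\epsilon^2$.
- Both $B(L^{(1)})$ and $L$ satisfy Assumption 1.
- The supports of $B(S^{(1)})$ and $\Delta_S$ are admissible with $s=s_1$ and $s=\delta_s$, respectively.

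**Theorem 4.5 (Two-task minimax rate).** Suppose that

$$\mu^2\ge8,\qquad 1\le\delta_r\le r_1\le p_1/4,\qquad p_2\ge2p_1,\qquad 1\le\delta_s\le\Big\lfloor\frac{p_2}2\Big\rfloor\Big\lfloor\frac{p_2}{200\mu^2r_2}\Big\rfloor,$$

$$0<\nu_1\le\nu_2,\qquad a^2\ge\max\{\gamma^2,\nu_1p_1\},\qquad s_1\log(ep_1)\le r_1p_1 .$$

Then, with the infimum over all estimators based on both tasks,

$$
\begin{aligned}
\inf\ \sup_{\mathcal C}\ \mathbb E\,\mathrm{Err}\ \asymp\ {}& r_1(a^2\wedge\nu_2r_1)+\delta_r(a^2\wedge\nu_2p_2)+\nu_2\delta_s\log\frac{ep_2^2}{\delta_s}\\
&+r_1\min\Big\{a^2,\ \nu_2p_1,\ \frac{a^2}{\gamma^2}\nu_1p_1\Big\}+\min\{a^2\epsilon^2,\ r_1a^2,\ \nu_2r_1p_2\}.
\end{aligned}\tag{4.4}
$$

Two runs of Algorithm 1 attain this rate without knowing $a$, $\gamma$ or $\epsilon$.

The proof is in Appendix C. For $\epsilon=0$ and $a^2\ge\nu_2p_2$, the rate is

$$
\nu_2\Big(r_1^2+\delta_rp_2+\delta_s\log\frac{ep_2^2}{\delta_s}\Big)+r_1p_1\min\Big\{\nu_2,\frac{a^2}{\gamma^2}\nu_1\Big\}.
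$$

In this regime, once $\delta_rp_2\ge r_1p_1$, the accuracy of the source subspaces no longer affects the rate.

## 5 Application to Markov Transition Matrix Estimation

Consider $n$ transitions of a stationary chain on $[p_2]$ with $(1/4)$-mixing time $t_\star$, independent of the source data. Its frequency matrix is $\Theta_{ij}=\mathbb P(X_0=i,X_1=j)$, and the transition matrix is the row normalization of $\Theta$. Let $Y$ be the empirical frequency matrix, and let $\theta\ge\|\Theta\|_{\max}$. For $\eta\in(0,1)$ put

$$
\ell=1+t_\star\lceil\log_2(2n/\eta)\rceil,\qquad h_n=\frac{\ell}{n}\log\frac{16p_2^2\ell}{\eta}.
$$

**Corollary 5.1.** Suppose $\Theta=L+S$ satisfies (2.1) with exact inheritance, Assumption 1 holds, and $\operatorname{supp}\Delta_S$ is admissible with $\rho\le1/200$. For a large universal $C$, set $\tau^2,\lambda_{\rm anc}^2,\lambda_{\rm old}^2,\lambda^2$ equal to $C(\theta mh_n+h_n^2)$ with $m=1,r_1,p_1,p_2$, respectively. With probability at least $1-\eta$, the threshold rule gives

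$$
\begin{aligned}
\|\widehat L+\widehat S-\Theta\|_F^2\lesssim{}&\theta h_n(r_1^2+\delta_rp_2+\delta_s)+(r_2+\delta_s)h_n^2\\
&+\min\{(\alpha_U^2+\alpha_V^2)\|L\|_2^2,\ \theta h_nr_1p_1\}+\mathcal E_0 .
\end{aligned}
$$

The proof is in Appendix D.

## 6 Conclusion

Leverage clipping makes anchored transfer globally convergent under arbitrary noise, with fewer assumptions and a source cost that is minimax optimal in the Gaussian model. The guarantees concern Algorithm 1 and do not certify the original iteration of CCLY. We have not optimized the constant $1/200$. The minimax rate outside the range of Theorem 4.5, such as for a much denser source sparse component, is not settled here.

## Appendix A. Proofs of Theorems 4.1 and 4.2

Write $c_0=1+\sqrt2$.

### A.1 Clipping and edit selection

Let $\Gamma$ be a $p_2\times p_2$ matrix whose $i$th row has squared norm at most $u_i$. For $z\in\mathcal Z$, Cauchy–Schwarz gives

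$$
\sum_{i,j}z_{ij}(\Gamma M)_{ij}^2\le\sum_j\|Me_j\|_2^2\sum_iz_{ij}u_i\le\rho\|M\|_F^2 .
$$

The same argument applies to right multiplication by $Q_\star$. Hence

$$
\|\Gamma M\|_{\mathcal Z}\le\sqrt\rho\,\|M\|_F,\qquad \|MQ_\star\|_{\mathcal Z}\le\sqrt\rho\,\|M\|_F . \tag{A.1}
$$

**Lemma A.1 (Clipping spreads the error).** Under Assumption 1, every matrix $X$ satisfies

$$\|\mathrm{Clip}(X)-L\|_{\mathcal Z}\le c_0\sqrt\rho\,\|X-L\|_F.$$

*Proof.* Put $E=X-L$ and $X'=\mathrm{Clip}(X)$. Row $i$ of $P_\star X$ is $X^\top(P_\star e_i)$, which lies in the ellipsoid (3.1) by Assumption 1. Projection onto a convex set does not increase the distance to any point of that set. Summing over rows,

$$
\|X'-P_\star X\|_F\le\|X-P_\star X\|_F=\|(I-P_\star)E\|_F .
$$

Since $P_\star X-L=P_\star E$, it follows that

$$
\|X'-L\|_F\le\|(I-P_\star)E\|_F+\|P_\star E\|_F\le\sqrt2\,\|E\|_F .
$$

By construction, $X'=\Gamma X$ for a matrix $\Gamma$ whose $i$th row has squared norm at most $u_i$. Since $L(I-Q_\star)=0$,

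$$
X'-L=(X'-L)Q_\star+\Gamma E(I-Q_\star).
$$

By (A.1), the two terms have $\mathcal Z$-seminorm at most $\sqrt{2\rho}\,\|E\|_F$ and $\sqrt\rho\,\|E\|_F$. ∎

**Lemma A.2 (Edit selection).** If $R=D+G$ and $D$ is supported on an admissible set $\Omega$, then $\|\mathrm{Edit}(R)-D\|_F\le c_0\|G\|_{\mathcal Z}$.

*Proof.* Let $z$ be the chosen maximizer. Compare it with the indicator of $\Omega$, and use $R=G$ outside $\Omega$. This gives

$$
\sum_{\Omega}(1-z_{ij})R_{ij}^2\le\sum_{\Omega^c}z_{ij}G_{ij}^2\le\|G\|_{\mathcal Z}^2 .
$$

Now write

$$
z\circ R-D=G_\Omega+\big[(z\circ G)_{\Omega^c}-((1-z)\circ R)_\Omega\big].
$$

The first term has Frobenius norm at most $\|G\|_{\mathcal Z}$. The two terms in the bracket have disjoint supports. Since $x^2\le x$ on $[0,1]$, the bracket has squared norm at most $2\|G\|_{\mathcal Z}^2$. ∎

*Proof of Theorem 4.2.* Let $x_t=\|L_t-L\|_F$. The input to the edit step is $R_t=\mathrm{soft}_\tau(\Delta+W+L-X_t)$. Soft thresholding is 1-Lipschitz in each entry. Monotonicity of the seminorm and Lemma A.1 therefore give

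$$
\|R_t-\Delta_\Omega\|_{\mathcal Z}\le\zeta+\|X_t-L\|_{\mathcal Z}\le\zeta+c_0\sqrt\rho\,x_t .
$$

We have $S_{t+1}-S=\mathrm{Edit}(R_t)-\Delta_\Omega-\Delta_{\Omega^c}$. Apply Lemma A.2 with $D=\Delta_\Omega$ and use $c_0+1\le4$. Then apply (4.3) with $E=S-S_{t+1}$. We obtain

$$
\|S_{t+1}-S\|_F\le4\zeta+c_0^2\sqrt\rho\,x_t,\qquad x_{t+1}\le\mathcal R+4K\zeta+\kappa x_t . \tag{A.2}
$$

Since $K\ge1$, the second right-hand side also bounds the first. Induction from $x_0=\|L\|_F$ completes the proof. ∎

### A.2 Stability of the spectral update

The following estimates are standard, and we include their short proofs.

**Lemma A.3.** The threshold rule satisfies (4.3) with $K=1$, and the rank rule with $K=2$. In both cases one can take $\mathcal R^2\lesssim\mathcal E_{\rm lr}$.

*Proof.* Fix a block $b$, and let $X,N,H$ be that block of $L,W,E$.

*Threshold rule.* Let $\mathcal T$ denote singular value thresholding at $\lambda_b$. It is the proximal map of $\lambda_b$ times the nuclear norm (Cai, Candès and Shen, 2010), so it is nonexpansive in Frobenius norm.

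Write $X=X'+X''$, where $X'$ consists of the $n$ singular components larger than $\lambda_b$. Write $N=N'+N''$ with $N''=\mathcal T(N)$, so that $\|N'\|_2\le\lambda_b$. By Weyl's inequality, $\mathcal T(X'+N')$ has rank at most $n$. It is also within spectral distance $2\lambda_b$ of $X'$, and hence within Frobenius distance $\sqrt{8n}\,\lambda_b$. Therefore

$$
\|\mathcal T(X+N+H)-X\|_F\le\sqrt{8n}\,\lambda_b+2\|X''\|_F+\|N''\|_F+\|H\|_F .
$$

The sum $n\lambda_b^2+\|X''\|_F^2+\|N''\|_F^2$ is exactly the contribution of block $b$ to (4.1).

*Rank rule.* Block 0 has error at most $\|N\|_F+\|H\|_F$. For $b\ge1$, let $X'$ and $\widehat X$ be best rank-$k$ approximations of $X$ and $X+N+H$. Put $X''=X-X'$ and $D=\widehat X-X'$. Optimality of $\widehat X$ gives $\|D\|_F^2\le2\langle X''+N+H,D\rangle$. Since $D$ has rank at most $2k$,

$$
\|\widehat X-X\|_F\le3\|X''\|_F+2\sqrt{2k}\,\|N\|_2+2\|H\|_F .
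$$

Under both rules, each processed block stays in its own subspace. These subspaces are orthogonal, so Minkowski's inequality over the five blocks proves the claim. ∎

*Proof of Theorem 4.1.* For $K\le2$ and $\rho\le1/200$, we have $\kappa^2\le4c_0^4/200<0.7$. By Theorem 4.2 and Lemma A.3, it suffices to show $\zeta^2\lesssim\mathcal E_{\rm sp}(\Omega)$. This is immediate if $\tau=0$.

If $|w|\le\tau$, then $\mathrm{soft}_\tau(x+w)$ lies between $0$ and $x$ and is within $2\tau$ of $x$. So for $\tau\ge\|W\|_{\max}$,

$$
\|\mathrm{soft}_\tau(\Delta+W)-\Delta\|_F^2\le\sum_{i,j}(\Delta_{ij}^2\wedge4\tau^2)\le4\,\mathcal E_{\rm sp}(\Omega).\qquad∎
$$

## Appendix B. Proof of Corollary 4.3

By (2.1), $L=U_aM_1+U_\Delta M_2$ with $\|M_1\|_2\le a$. Thus $L_{[1]}$ is the sum of $(\Pi-P)(I-P)U_aM_1\Pi'$ and a matrix of rank at most $\delta_r$. Likewise, $L_{[3]}$ is the sum of $(I-\Pi)U_aM_1$ and a matrix of rank at most $\delta_r$. Blocks 2 and 4 have the same form on the right. Weyl's inequality gives, for $j\le r_1$,

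$$
\sigma_{\delta_r+j}(L_{[b]})\le a\vartheta_j\quad(b=1,2),\qquad \sigma_{\delta_r+j}(L_{[b]})\le a\varphi_j\quad(b=3,4). \tag{B.1}
$$

Every block has rank at most $r_2$ and norm at most $a$, and block 0 has rank at most $r_1$. Hence the first sum in (4.1) is at most a constant times

$$
r_1(a\wedge\lambda_{\rm anc})^2+\delta_r(a\wedge\lambda)^2+\sum_j(a\vartheta_j\wedge\lambda_{\rm old})^2+\sum_j(a\varphi_j\wedge\lambda)^2. \tag{B.2}
$$

For (a) and (b), take $\Omega=\operatorname{supp}\Delta_S$, so that $\|\Delta_{\Omega^c}\|_F\le\|\widehat S^{(1)}-S^{(1)}\|_F$. Part (a) follows from (4.2), (B.1), $\varphi_j\le\vartheta_j$ and $\|W\|_{\mathcal Z}^2\le\delta_s\|W\|_{\max}^2$. In (b), the second sum in (4.1) vanishes and (B.2) applies. For (c), take $\Omega=\operatorname{supp}(S-S_0)$ and bound (4.1) by $5r_2\lambda^2$. ∎

## Appendix C. Proof of Theorem 4.5

### C.1 Upper bound

**Gaussian estimates.** An $m\times m$ standard Gaussian matrix $G$ satisfies $\mathbb P(\|G\|_2>2\sqrt m+t)\le e^{-t^2/2}$ (Davidson and Szarek, 2001). Integration gives

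$$
\mathbb E\|G\|_2^2\lesssim m,\qquad m\,\mathbb E(\|G\|_2-3\sqrt m)_+^2\le2me^{-m/2}\lesssim1. \tag{C.1}
$$

For $t\ge0$ we also have $\|G\|_{\mathcal Z}^2\le st+\sum_{i,j}(G_{ij}^2-t)_+$ and $\mathbb E(G_{ij}^2-t)_+\le4e^{-t/2}$. For $1\le s\le m^2$, choosing $t=2\log(m^2/s)$ gives

$$
\mathbb E\|G\|_{\mathcal Z}^2\lesssim s\log(em^2/s). \tag{C.2}
$$

**Stopping rule.** For a task of dimension $p$ and variance $\nu$, take the smallest $T\ge1$ with $0.7^T(\|Y-S_0\|_F^2+\nu p^2)\le\nu$. By (A.1), $\|L_\Omega\|_F^2\le\rho\|L\|_F^2$ for admissible $\Omega$. Since $L_{\Omega^c}=(Y-S_0-W-\Delta)_{\Omega^c}$,

$$
0.7^T\|L\|_F^2\lesssim\nu+\|W\|_F^2/p^2+\|\Delta_{\Omega^c}\|_F^2 .
$$

The last term is already part of $\mathcal E_{\rm sp}(\Omega)$, and the others have expectation $2\nu$.

**Source run.** Apply Algorithm 1 to $Y^{(1)}$ with $P=Q=0$, $\Pi=\Pi'=I$ and $S_0=0$. Use the rank rule with $k=r_1$, $s=s_1$ and $\tau=0$. Only block 1 is nonzero, so $\widehat L^{(1)}$ has rank at most $r_1$. Theorem 4.1, (C.1) and (C.2) give

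$$
\mathbb E\big[\|\widehat L^{(1)}-L^{(1)}\|_F^2+\|\widehat S^{(1)}-S^{(1)}\|_F^2\big]\lesssim\nu_1\big(r_1p_1+s_1\log(ep_1)\big)\lesssim\nu_1r_1p_1. \tag{C.3}
$$

Choose anchors whose spans contain the column and row spaces of $B(\widehat L^{(1)})$. Then

$$
\gamma\|(I-P)U_0\|_F\le\|(I-P)B(L^{(1)})\|_F\le\|\widehat L^{(1)}-L^{(1)}\|_F,
$$

and $\|(I-P)U_a\|_F\le\|(I-P)U_0\|_F+\epsilon$. The same bounds hold on the right. Consequently,

$$
\mathbb E\sum_j\vartheta_j^2\lesssim\nu_1r_1p_1/\gamma^2+\epsilon^2,\qquad\sum_j\varphi_j^2\le\epsilon^2,\qquad\varphi_j^2\le\vartheta_j^2\le2. \tag{C.4}
$$

**Target run.** Use the threshold rule with $(\lambda_{\rm anc}^2,\lambda_{\rm old}^2,\lambda^2)=9\nu_2(r_1,p_1,p_2)$, $s=\delta_s$ and $\tau=0$. Apply Theorem 4.1 with $\Omega=\operatorname{supp}\Delta_S$. We bound the expectation of each term.

- Given the source data, each $W_{[b]}$ is a compression of a Gaussian matrix of size $r_1$, $p_1$ or $p_2$, matching its threshold. By (C.1), the second sum in (4.1) contributes $O(\nu_2)$.
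- By (C.2), $\|W\|_{\mathcal Z}^2$ contributes the third term of (4.4). That term also absorbs $O(\nu_2)$.
- By (B.2) and (C.4), the first sum in (4.1) contributes the other four terms of (4.4).
- By (C.3), $\mathbb E\|\Delta_{\Omega^c}\|_F^2\lesssim\nu_1r_1p_1$. This is at most the fourth term of (4.4), since $\nu_1\le\nu_2$ and $a^2\ge\max\{\gamma^2,\nu_1p_1\}$.

### C.2 Lower bound

We use the following testing bound (Tsybakov, 2009, Theorems 2.2 and 2.5). Suppose $M\ge2$ parameter points have pairwise squared distances at least $D$ in the loss, and pairwise Kullback–Leibler divergences at most $\frac1{16}\log M$. Then the minimax risk is $\gtrsim D$. It suffices to construct one such family for each term of (4.4).

**Sign packings.** For $m\ge k\ge1$ there is a set $\mathcal G_{m,k}\subset\{\pm1\}^{m\times k}$, with at least two elements, such that

$$
\log|\mathcal G_{m,k}|\gtrsim mk,\qquad\|G\|_2\lesssim\sqrt m,\qquad\|G-G'\|_F^2\ge mk\quad(G\ne G').
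$$

Indeed, a random sign matrix has expected norm $O(\sqrt m)$ (Vershynin, 2018, Section 4.4), so at least half of all sign matrices obey the norm bound. By Hoeffding's inequality, a Hamming ball of radius $mk/4$ contains at most a fraction $e^{-mk/8}$ of all sign matrices. Greedy selection proves the claim for large $mk$. For bounded $mk$, take $\{G,-G\}$.

**Base point.** Choose disjoint sets $I_1,I_2$ of old coordinates of size $m_1=\lfloor p_1/2\rfloor$. Choose disjoint sets $I_3,I_4$ of new coordinates of size $m_2=\lfloor p_2/4\rfloor$. Both sizes are at least $r_1$.

Let $F_1$ consist of $r_1$ normalized indicators of disjoint subsets of $I_1$, each of size $\lfloor p_1/(2r_1)\rfloor$. Let $F_2$ consist of $\delta_r$ normalized indicators of disjoint subsets of $I_3$, each of size $\lfloor p_2/(4\delta_r)\rfloor$. Their squared row norms are at most $4r_1/p_1$ and $8\delta_r/p_2$. The base point is

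$$
B(L^{(1)})=\gamma F_1F_1^\top,\qquad\bar L=\tfrac a2(F_1F_1^\top+F_2F_2^\top),\qquad S^{(1)}=0,\qquad S=0 .
$$

**Low-rank families.** For a small universal $c>0$, consider the following four families. The last is omitted if $\epsilon=0$.

| Family | $L-\bar L$ | Range of $G$ | $h^2/c$ |
|---|---|---|---|
| Coefficients | $hF_1GF_1^\top$ | $\mathcal G_{r_1,r_1}$ | $\min\{a^2/r_1,\nu_2\}$ |
| Innovation | $hGF_2^\top$ | $\mathcal G_{m_2,\delta_r}$, on rows $I_4$ | $\min\{a^2/p_2,\nu_2\}$ |
| Source | $hGF_1^\top$ | $\mathcal G_{m_1,r_1}$, on rows $I_2$ | $\min\{a^2/p_1,\nu_2,\nu_1a^2/\gamma^2\}$ |
| Drift | $hGF_1^\top$ | $\mathcal G_{m_2,r_1}$, on rows $I_4$ | $\min\{a^2/p_2,\nu_2,a^2\epsilon^2/(r_1p_2)\}$ |

In the source family we also set $B(L^{(1)})=\gamma(F_1+2hG/a)F_1^\top$. In the other families the source is unchanged.

We check that these points belong to $\mathcal C$. In every family, $h\|G\|_2\le a/4$, so $L$ has rank $r_2$ and norm at most $a$. Its row space is unchanged. In the coefficient family, its column space is also unchanged.

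In the other families, one left factor $F$ becomes $F+2hG/a$. This factor has Gram matrix at least $I$, and its support is disjoint from that of the other factor. Orthonormalizing it therefore does not increase any row norm. The added rows have squared norm at most $4h^2r_1/a^2$, which is within their budgets.

In the innovation and source families, inheritance is exact. In the source family, the Gram bound also gives $\sigma_{r_1}(L^{(1)})\ge\gamma$. In the drift family, the squared drift is at most $4h^2m_2r_1/a^2\le\epsilon^2$.

A family indexed by $\mathcal G_{m,k}$ has squared separation at least $h^2mk$. Its divergences are at most

$$
4mk\Big(\frac{h^2}{2\nu_2}+\frac{2\gamma^2h^2}{a^2\nu_1}\,\mathbf 1\{\text{source family}\}\Big)\le10c\,mk .
$$

For small $c$, the testing bound gives the first, second, fourth and fifth terms of (4.4).

**Edit family.** Keep the low-rank components at the base point. Set

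$$
n=\lfloor p_2/2\rfloor,\quad d=\lceil\delta_s/n\rceil,\quad m=\lfloor n/d\rfloor,\quad g=\lfloor\delta_s/d^2\rfloor,\quad s'=d^2g .
$$

The hypotheses give $d\le p_2/(200\mu^2r_2)\le p_2/3200$, so $m\ge1600$. Since $\delta_s\le nd$, we have $g\le m$. Also $g\ge1$: this is clear if $d=1$, and otherwise $\delta_s\ge nd/2\ge d^2$. Hence $\delta_s/2\le s'\le\delta_s$.

On the new rows and columns, form a $d\times d$ grid of $m\times m$ blocks. In each block choose $g$ cells, no two in the same row or column. The resulting pattern has $s'$ cells, with at most $d$ in any row or column, so it is admissible.

Put $x=m^2/g\ge1600$, so that the grid has $xs'$ cells. The number of patterns is

$$\Big(\binom mg^2g!\Big)^{d^2}\ge(x/e)^{s'}.$$

The number that share at least half their cells with a given pattern is at most

$$2^{s'}\sum_{j\le s'/2}\binom{xs'}j\le(8ex)^{s'/2}.$$

Greedy selection gives $M\ge(x/(8e^3))^{s'/2}>2$ patterns whose pairwise symmetric differences have size at least $s'$. Since $8e^3<161$ and $dm\asymp p_2$,

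$$\log M\gtrsim s'\log x\asymp\delta_s\log(ep_2^2/\delta_s).$$

Let $\Delta_S$ equal $h$ on the pattern and zero elsewhere, with $h^2=c\nu_2\log x$. The squared separation is at least $s'h^2$, and the divergences are at most $cs'\log x$. The testing bound gives the third term of (4.4). ∎

## Appendix D. Proof of Corollary 5.1

We use the blocking argument of CCLY, with a variance bound that needs no incoherence of the anchors.

Split the transitions into residue classes modulo $\ell$. After $kt_\star$ steps, the chain is within total variation $2^{-k}$ of stationarity from any starting state (Levin and Peres, 2017). Successive pairs in a class are $\ell-1$ steps apart. By sequential coupling, a class of size $n'$ is within total variation $n'\eta/(2n)$ of $n'$ independent pairs with law $\Theta$. These errors sum to at most $\eta/2$.

Let $U,V$ be fixed orthonormal $m$-column frames. For $(I,J)\sim\Theta$, put $Z=U^\top e_Ie_J^\top V$. Then $\|Z\|_2\le1$ and

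$$
\mathbb EZZ^\top=\sum_{i,j}\Theta_{ij}\|V^\top e_j\|_2^2\;U^\top e_ie_i^\top U\preceq\theta m\,I_m .
$$

The same bound holds for $\mathbb EZ^\top Z$. By matrix Bernstein (Tropp, 2012, Theorem 1.6), a centered sum of $n'$ independent copies has norm at least $t$ with probability at most

$$2m\exp\Big(-\frac{t^2}{2n'\theta m+4t/3}\Big).$$

Its norm is therefore $O(\sqrt{n'\theta mx}+x)$, except with probability $2me^{-x}$.

Take $x=\log(16p_2^2\ell/\eta)$. In every class, apply this bound to the anchors, the old coordinate frames, the identity frames, and all $p_2^2$ pairs of coordinate vectors. The total failure probability is at most $\ell(6p_2+2p_2^2)e^{-x}\le\eta/2$.

Sum over the classes and divide by $n$. With probability at least $1-\eta$, all these pairs of frames satisfy

$$
\|U^\top WV\|_2^2\lesssim\theta mh_n+h_n^2 .
$$

The conditions of Corollary 4.3(b) then hold with $\varphi_j=0$. Substituting the thresholds completes the proof. ∎
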